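# Exactly Convolutional Networks from Local Inhibition and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons cannot copy each other's weights, so a convolutional layer in the brain would have to be maintained by plasticity. Pogodin et al. (2021) proposed a sleep phase that does part of this job. It needs lateral connections arranged in precise grids, and for $k\times k$ receptive fields it leaves $k^2$ unrelated filters in each channel. Here we ask whether sleep with fixed lateral connectivity can leave a single filter, and how much wiring that takes. We find a sharp threshold. If inhibitory neurons pool over at most $k\times k$ cells, no input statistics will work. If they pool over $(k+1)\times(k+1)$ cells, almost every pooling profile works: white noise, shaped by the same inhibition, drives every filter exactly to the average of the initial filters. For a large class of profiles we also determine the convergence rate, which is $\Theta(\alpha/(\alpha+n^2))$ in an $n\times n$ layer with inhibition strength $\alpha$. With strong inhibition, all layers of a deep network converge at once, at a rate independent of size, width and depth.

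## 1 Introduction

Convolutional networks are standard models of the visual stream, but they use the same filter at every position, which no known synaptic process enforces. Dropping the constraint gives locally connected networks, and these do considerably worse on hard tasks [2].

Pogodin, Mehta, Lillicrap and Latham [1] narrowed the gap with *dynamic weight sharing*. During a sleep phase, a layer receives patterns of spatial period $k$, lateral connections compare neurons that are $k$ apart, and anti-Hebbian plasticity removes the differences. The layer splits into $k^2$ interleaved modules, each with its own filter. The construction also needs precise grid wiring and a common filter size across layers.

Are the modules unavoidable? At first sight they are. Two neurons can compare responses only if they see the same patch, and if all neighbors see the same patch, the input is constant and reveals almost nothing about the filters. We show that this argument does rule out any fixed connectivity that works by *equalizing* activity.

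There is, however, another way to test a layer. A convolution cannot create spatial frequencies that are absent from its input, whereas a position-dependent filter generally does. Every local pooling circuit is blind to some patterns. If the input is made of those patterns, a convolution leaves the inhibitory neurons at baseline, so any inhibition signals an error. Our main result is that this test usually misses nothing, provided the pooling region is one cell wider than a receptive field. Grids are among the rare connectivities for which it fails.

## 2 Related work

The closest work is [1], and we know of no later sleep scheme that removes its modules. Approximate weight sharing can also emerge from training on translated or spatially homogeneous data [3, 4, 5]. The effect of sharing on learning dynamics is analyzed in [6]. These studies do not give a local mechanism that averages an arbitrary set of learned filters.

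Several of our ingredients are borrowed. Dynamics set by a lateral matrix and an input covariance are classical in models of development [7]. Noise was used to copy weights between forward and backward pathways in [8]. Our update has the form of the dendritic prediction rule of [9].

Mathematically, we study operators that preserve the solutions of a difference equation, which are known as its symmetries [10]. We need to show that all short-range symmetries have constant coefficients. Condition (R2) below is a standard nondegeneracy condition [11]. Passing from a finite-dimensional kernel to a coercive estimate follows the strategy used for Korn-type inequalities [12, 13].

## 3 Sleep in locally connected networks

### 3.1 Sleep schemes

Let $\Lambda=\{0,\dots,n-1\}^2$ and $S=\{0,\dots,k-1\}^2$, with $2\le k<n$. Output neurons sit on $\Lambda$, and inputs sit on the square $\Lambda'=\Lambda+S$ of side $n'=n+k-1$. A locally connected layer $z=Wx$ computes
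$$z_i=\sum_{s\in S}w_i(s)\,x_{i+s}.$$
It is a convolution if $w_i$ does not depend on $i$. We write $\|W\|^2=\sum_i\|w_i\|^2$, and $\overline W$ for the convolution with filter $n^{-2}\sum_i w_i$.

A *sleep scheme* consists of a distribution of input patterns with finite second moments and a fixed positive semidefinite lateral matrix $L$. The weights follow
$$\dot w_i(s)=-\mathbb E\big[(Lz)_i\,x_{i+s}\big]. \tag{1}$$
This is gradient descent on $\frac12\mathcal E$, where $\mathcal E(W)=\mathbb E[z^\top Lz]$. Its fixed points are the layers with $Wx\in\ker L$ almost surely. In [1], $x$ is $k$-periodic and $L$ subtracts the mean of each module.

We call a scheme *exact* if its fixed points are precisely the convolutions. In that case $\overline W$ is conserved, and
$$\|W(t)-\overline W\|\le e^{-\lambda t}\,\|W(0)-\overline W\|,\qquad \lambda=\min_{W\ne0,\ \overline W=0}\frac{\mathcal E(W)}{\|W\|^2}>0. \tag{2}$$
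Thus an exact scheme keeps the average of what was learned while awake. The rule in [1] also has a term $-\gamma(W-W(0))$. Including it leaves at most a fraction $\gamma/(\gamma+\lambda)$ of the initial deviation at equilibrium.

### 3.2 Three obstacles to exact weight sharing

We will build $L$ from inhibitory neurons whose input weights are the rows of a matrix $B$, so that $\ker L=\ker B$. Call a nonzero filter $v$ *silent* at neuron $i$ if $\sum_s v(s)x_{i+s}=0$ almost surely. Sleep can never correct an error in a silent direction.

**Proposition 1.** *Suppose that all convolutions are fixed points of a scheme. The scheme is not exact in any of the following cases.*

- *(a) $\ker L=\ker B$, and each row of $B$ is supported in a $k\times k$ square. The fixed points then form a space of dimension at least $n^2$.*
- *(b) $\ker L$ consists of the vectors that are constant on each class of some partition of $\Lambda$.*
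- *(c) The patterns span a space of dimension at most $k^2$.*

*In (b) and (c), either some neuron has a silent filter or the fixed points form a space of dimension at least $k^4$.*

The proof is in Appendix A, and assumes no spatial homogeneity. The scheme of [1] falls under (b) and (c), and its $k^2$ free filters attain the bound $k^4$. So it is optimal among schemes of its kind.

## 4 A local solution to exact weight sharing

Fix a real $\ell\times\ell$ *stencil* $(p_b)$, indexed by $b\in\{0,\dots,d\}^2$ with $d=\ell-1$. Place an inhibitory neuron wherever the stencil fits:
$$(Bz)_a=\sum_b p_b\,z_{a+b},\qquad a\in\{0,\dots,n-\ell\}^2 .$$
We use the excitatory-inhibitory loop of [1], with local pooling in place of grids. Measured from baseline, the excitatory rates $r$ and inhibitory rates $h$ obey
$$\tau\dot r=-r+z-\alpha B^\top h,\qquad \tau\dot h=-h+Br. \tag{3}$$
A positive stencil respects Dale's law. Deviations from equilibrium satisfy $\|\delta r\|^2+\alpha\|\delta h\|^2\propto e^{-2t/\tau}$, whatever the layer size. At equilibrium $r=(I+\alpha B^\top B)^{-1}z$, and the inhibitory current is
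$$z-r=L_\alpha z,\qquad L_\alpha=B^\top(\alpha^{-1}I+BB^\top)^{-1}B. \tag{4}$$
For $p\neq0$ the rows of $B$ are independent, so we may allow $\alpha=\infty$.

We take $L=L_\alpha$ in (1). Each synapse then needs only its presynaptic rate and the inhibition received by its own neuron.

The input layer generates patterns with the same stencil. Let $B'$ be its pooling matrix on $\Lambda'$, and let $\Pi$ be the orthogonal projection onto $\ker B'$. When this layer is driven by standard white noise $\xi$ under infinitely strong inhibition, its rates are
$$x=\kappa\,\Pi\xi,\qquad \kappa^2=\frac{n'^2}{d(2n'-d)}. \tag{5}$$
The amplitude $\kappa$ makes the average variance equal to one. We call (5) the *noise input*.

**Theorem 2.** *Let $\ell\ge k+1$. For Lebesgue-almost every $\ell\times\ell$ stencil, the scheme with lateral matrix $L_\alpha$ and noise input is exact for all $n\ge3(\ell-1)$ and all $\alpha\in(0,\infty]$.*

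The proof is in Appendix B. Together with Proposition 1(a), it shows that the smallest pooling width that permits exact sharing is $k+1$. This is the width already needed to join two adjacent members of one module in [1].

### 4.1 Convergence rate

Theorem 2 says nothing about speed. For that we want the patterns to be waves that fill the layer. Write $p(\zeta)=\sum_bp_b\zeta_1^{b_1}\zeta_2^{b_2}$ and $\theta_j=\zeta_j\,\partial/\partial\zeta_j$. We call a stencil *regular* if it satisfies three conditions.

- **(R1)** It is centrally symmetric, $p_b=p_{(d,d)-b}$, and the real function $\hat p(\omega)=e^{-\mathrm i d(\omega_1+\omega_2)/2}p(e^{\mathrm i\omega})$ takes both signs on $\mathbb R^2$.
- **(R2)** Its four corner weights are nonzero, the polynomials formed by its four edges have simple roots, and $p,\theta_1p,\theta_2p$ have no common complex zero with $\zeta_1\zeta_2\ne0$.
- **(R3)** The differences between points of its support generate $\mathbb Z^2$.

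Almost every stencil satisfying (R1) is regular (Appendix C.1). Examples are given in Section 5.

Besides noise, we allow a *wave input* $x_j=\sqrt2\cos(\omega\cdot j+\psi)$. The phase $\psi$ is uniform. The frequency $\omega$ is drawn independently from any fixed distribution $\mu$ on $\{\omega \bmod 2\pi:\hat p(\omega)=0\}$ whose support has more than $2d(d+k-1)$ points.

**Theorem 3.** *Let $p$ be regular with $\ell\ge k+1$. Put $n_1=2d+k-1$ and $n_0=n_1+k^2n_1^2$. For noise or wave input, all $n\ge n_0$ and all $\alpha\in(0,\infty]$, the scheme is exact and*
$$c\,\frac{\alpha}{\alpha+n^2}\le\lambda\le C\,\frac{\alpha}{\alpha+n^2}.$$
*The constants $c,C>0$ depend only on $p$, $k$ and, for waves, $\mu$. The fraction is read as $1$ when $\alpha=\infty$.*

The proof is in Appendix C. With moderate inhibition, sharing takes the diffusive time $n^2$. For $\alpha\ge n^2$ the time does not grow with the layer, even though every connection is local.

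The averaging in (1) is not essential. If we present one wave per update with step size $1/(2k^2)$, the expected squared distance to $\overline W$ shrinks by a factor of at most $1-\lambda/(2k^2)$ per update (Appendix D).

### 4.2 Multiple layers

Consider a stack of layers with any numbers of channels, linear during sleep. Every channel has its own copy of circuit (3), with $\alpha=\infty$ and a common regular stencil. Its drive is its feedforward input, if any, plus independent noise $\kappa\xi$. Its rates feed the next layer, and its inhibitory current drives plasticity. All layers are plastic at the same time.

**Corollary 4.** *Suppose every layer has filter size less than $\ell$ and side at least the corresponding $n_0$. Then every layer satisfies the decay bound (2), with a rate bounded below by a positive constant that depends only on $p$.*

Filter sizes may differ between layers, and no layer waits for an earlier one. The proof is in Appendix D.

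### 4.3 Variants of the circuit

In [1], the postsynaptic factor is the firing rate, and patterns are generated by activating the same groups of cells that inhibition pools over. Both choices can be kept.

Consider a layer $V=W^\top$ from $\Lambda$ to $\Lambda'$, so that each input cell projects to a full $k\times k$ square. Drive it with random stencil-shaped blobs, $x=B^\top\xi$. Under infinitely strong inhibition the output rates are $r=\Pi Vx$. We use the anti-Hebbian rule $\dot V_{ij}=-\mathbb E[r_ix_j]$ on the existing synapses.

**Corollary 5.** *This scheme is exact under the assumptions on $p$ and $n$ of either Theorem 2 or Theorem 3. In the second case its rate is $\Theta(n^{-3})$.*

So replacing the grids of [1] by small patches is enough to remove the modules. Using the inhibitory current as the learning signal is what makes sharing fast.

Exactness with noise input requires a limit of strong inhibition, as does the circuit in [1]. The next bound controls the error away from that limit.

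**Proposition 6.** *In the setting of Theorem 3, add to the input covariance a positive semidefinite matrix of norm at most $\sigma^2$. Then*
$$\|W(t)-\overline{W(0)}\|\le e^{-\lambda t}\|W(0)-\overline{W(0)}\|+\sigma^2t\,\|W(0)\|.$$
*Generating the noise input with finite inhibition $\beta$ is such a perturbation, with $\sigma^2\le Cn^5/\beta^2$.*

Both results are proved in Appendix D.

### 4.4 The smallest number of patterns

The scheme of [1] uses $k^2$ independent patterns, which is too few by Proposition 1(c). If long-range connections are allowed, one more is enough.

**Theorem 7.** *Let $n\ge k^2(k^2+1)$. Given $k^2+1$ patterns $x^\nu$, let $L$ be the orthogonal projection whose kernel is spanned by the shifted copies $(x^\nu_{i+s})_{i\in\Lambda}$, $s\in S$. For almost every choice of patterns, presenting them with equal probability gives an exact scheme.*

The proof is in Appendix E.

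## 5 Examples

**Random pooling.** Take $3\times3$ filters and draw a $4\times4$ stencil with independent entries uniform on $[0,1]$. By Theorem 2, with probability one sleep makes every layer of side $n\ge9$ exactly convolutional. No stencil of size $3\times3$ can do this.

**Flat pooling fails.** Let all $p_b=1$, and let $\eta\ne1$ be an $\ell$-th root of unity. In the polynomial notation of Appendix B, the filters $w_i(\zeta)=\eta^{i_1}(\eta\zeta_1-1)$ give $F_a=\eta^{a_1}(\zeta_1-1)p$. By Lemma 8, the real parts of their coefficients form a non-convolutional fixed point. Some genericity is therefore necessary.

**Counting the center twice repairs it.** Take the $5\times5$ stencil of ones with a $2$ in the center. Then
$$p=\zeta_1^2\zeta_2^2\big(G(\zeta_1)G(\zeta_2)+1\big),\qquad G(\zeta)=\zeta^{-2}+\zeta^{-1}+1+\zeta+\zeta^2 .$$
With $u=\zeta+\zeta^{-1}$ we have $G=u^2+u-1$, so the critical values of $G$ are $5$, $1$ and $-5/4$. A common zero in (R2) would require two critical values with product $-1$, and there are none. The edge polynomials have simple roots, (R3) is clear, and $\hat p$ takes the values $26$ and $-21/4$. This stencil is regular, and serves all filters up to size $4\times4$.

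## 6 Discussion

Modules are a consequence of sharing weights by equalizing activity. Local inhibition and noise can instead produce an exact convolution, with a sharp requirement on the pooling width and, under strong inhibition, no slowdown in large or deep networks.

There are several limitations. First, the stencil is the same at every position and in adjacent layers. This is a form of homogeneity, although it concerns a few fixed, task-independent numbers whose values hardly matter. Second, we treat neurons as linear during sleep, as in [1], and we consider only stride one. Third, size-independent rates need inhibition that grows with the layer, and we have ignored the delays that would limit it in real tissue. Finally, we have not optimized $n_0$, estimated how the constants depend on the stencil, or run simulations. Whether these circuits are fast enough at biological parameter values remains open.

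## References

[1] R. Pogodin, Y. Mehta, T. P. Lillicrap, P. E. Latham. Towards biologically plausible convolutional networks. *NeurIPS*, 2021.

[2] S. Bartunov et al. Assessing the scalability of biologically-motivated deep learning algorithms and architectures. *NeurIPS*, 2018.

[3] J. Ott, E. Linstead, N. LaHaye, P. Baldi. Learning in the machine: to share or not to share? *Neural Networks*, 2020.

[4] Y. Amit. Deep learning with asymmetric connections and Hebbian updates. arXiv:1812.07965.

[5] A. Ingrosso, S. Goldt. Data-driven emergence of convolutional structure in neural networks. *PNAS*, 2022.

[6] F. Mori, M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118.

[7] K. D. Miller, J. B. Keller, M. P. Stryker. Ocular dominance column development: analysis and simulation. *Science*, 1989.

[8] M. Akrout et al. Deep learning without weight transport. *NeurIPS*, 2019.

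[9] R. Urbanczik, W. Senn. Learning by the dendritic prediction of somatic spiking. *Neuron*, 2014.

[10] D. Levi, P. Winternitz. Continuous symmetries of difference equations. arXiv:nlin/0502004.

[11] A. G. Kouchnirenko. Polyèdres de Newton et nombres de Milnor. *Invent. Math.*, 1976.

[12] K. T. Smith. Formulas to represent functions by their derivatives. *Math. Ann.*, 1970.

[13] M. E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.*, 1979.

[14] L. Hörmander. On the theory of general partial differential operators. *Acta Math.*, 1955.

# Appendices

## A Proof of Proposition 1

The convolution with filter $\delta_s$ is a fixed point, so almost surely
$$(x_{i+s})_{i\in\Lambda}\in\ker L\quad\text{for all }s\in S. \tag{6}$$
A filter that is silent at $i$ gives a nonzero fixed point supported on neuron $i$, which is not a convolution.

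**(a)** Fix a neuron $i$. If column $i$ of $B$ is zero, every layer supported on $i$ is a fixed point. Otherwise take a row $\rho$ with $\rho_i\ne0$, supported in $a+S\subset\Lambda$. Equation (6) with $s=i-a$ gives $\sum_{s'\in S}\rho_{a+s'}x_{i+s'}=0$, so $i$ has a silent filter. Hence each of the $n^2$ neurons supports a nonzero fixed point.

For the other two cases, assume there are no silent filters.

**(b)** By (6), neurons in one class see the same patch. Every layer that is constant on classes is therefore fixed. The variables $x_s$, $s\in S$, are linearly independent, so the neurons at positions $s\in S$ lie in $k^2$ different classes. This gives dimension at least $k^4$.

**(c)** Let $\mathcal V$ be the span of the patterns. Restriction of $\mathcal V$ to any patch is onto $\mathbb R^S$, and hence bijective. So every linear map $\mathcal V\to\ker L$ is realized by a locally connected layer, which is a fixed point. By (6), restriction to $\Lambda$ embeds $\mathcal V$ in $\ker L$. These maps therefore form a space of dimension at least $k^4$. ∎

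## B Exactness for almost every stencil

### B.1 Fixed points as a divisibility condition

Identify a filter with the polynomial $w_i(\zeta)=\sum_sw_i(s)\zeta^s$. Throughout, degree bounds apply to each variable separately. Define
$$F_a(\zeta)=\sum_bp_b\,\zeta^b\,w_{a+b}(\zeta).$$

**Lemma 8.** *Suppose the corner weights of $p$ are nonzero. For noise input, $W$ is a fixed point if and only if*
$$p\ \text{ divides }\ F_a\quad\text{for every inhibitory neuron }a. \tag{7}$$
*The quotients $u_a=F_a/p$ then have degree less than $k$.*

*Proof.* Being fixed means $BW\Pi=0$, that is, every row of $BW$ lies in the row space of $B'$. As a polynomial, row $a$ is $\zeta^aF_a$. The row space of $B'$ consists of the multiples of $p$ of degree less than $n'$. The claim follows because $p$ is coprime to $\zeta_1\zeta_2$ and has degree exactly $d$ in each variable. ∎

### B.2 Proof of Theorem 2

For families $(w_i)$ and $(u_a)$ of real polynomials of degree less than $d$, set
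$$\Phi_p(w,u)_a=\sum_bp_b\,\zeta^b\,(w_{a+b}-u_a).$$
Call $(w,u)$ *constant* if all its entries are the same polynomial. Constants lie in the kernel. Since $k\le d$, Lemma 8 shows that it suffices for $\Phi_p$ to be injective on their orthogonal complement. For each $n$, this holds as soon as some minor, a polynomial in $p$, is nonzero. So it is enough to exhibit one such stencil for each $n\geq 3d$.

Let $\Omega=\{\zeta:\zeta_1^d=\zeta_2^d=1\}$ and $p^0=(1-\zeta_1^d)(1-\zeta_2^d)$. Choose a real $\chi$ such that $q=\zeta_1+\chi\zeta_2$ is injective on $\Omega$; only finitely many values are excluded. Suppose injectivity fails for $p^0+\varepsilon q$ for every $\varepsilon$. Then there is a kernel vector over $\mathbb R(\varepsilon)$ orthogonal to the constants. Clearing denominators and powers of $\varepsilon$ gives
$$\Phi_{p^0}(w^0,u^0)=0,\qquad \Phi_{p^0}(w^1,u^1)=-\Phi_q(w^0,u^0),$$
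with $(w^0,u^0)$ nonzero and orthogonal to the constants.

**Order zero.** The four terms of $\Phi_{p^0}$, indexed by $b\in\{0,d\}^2$, involve disjoint sets of monomials. So $w^0_{a+b}=u^0_a$ for these $b$. Since $n\ge2d$, it follows that $w^0$ is $d$-periodic and $u^0_a=w^0_a$.

**Order one.** The polynomial $G_a=\Phi_q(w^0,u^0)_a$ is $d$-periodic in $a$. Write it uniquely as $\sum_{b\in\{0,d\}^2}p^0_b\zeta^bG_a^b$ with $\deg G^b_a<d$. Then
$$w^1_{a+b}-u^1_a=-G^b_a .$$
In particular, $w^1_{a+de_1}-w^1_a$ is $d$-periodic as $a$ ranges over the inhibitory neurons. For $a\in\{0,\dots,d-1\}^2$, both $a$ and $a+de_2$ are inhibitory neurons, because $n\ge3d$. Comparing the two gives $\sum_bp^0_bw^1_{a+b}=0$. As $\sum_bp^0_b=0$, we obtain $\sum_bp^0_bG^b_a=0$. Hence $G_a$ vanishes on $\Omega$.

Now expand $w^0_a=\sum_{\eta\in\Omega}\eta^av_\eta$. The vanishing of every $G_a$ on $\Omega$ becomes
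$$\big(q(\eta\zeta)-q(\zeta)\big)\,v_\eta(\zeta)=0\qquad(\eta,\zeta\in\Omega),$$
where $\eta\zeta$ is the coordinatewise product. For $\eta\ne(1,1)$, the polynomial $v_\eta$ therefore vanishes on a $d\times d$ grid, and so is zero. Thus $(w^0,u^0)$ is constant, a contradiction. ∎

## C Regular stencils

### C.1 The curve of a regular stencil

We use Bézout's theorem on $\mathbb P^1\times\mathbb P^1$: curves of bidegrees $(a,b)$ and $(a',b')$ with no common component meet in $ab'+a'b$ points, counted with multiplicity.

View $p,\theta_1p,\theta_2p$ as forms of bidegree $(d,d)$. Condition (R2) says exactly that they have no common zero on $\mathbb P^1\times\mathbb P^1$. Indeed, on a boundary line a common zero is a multiple root of an edge polynomial, and at a corner it is a vanishing corner weight.

Failure of (R2) is thus a Zariski-closed condition on $p$. The symmetric stencil $2+\zeta_1^d+\zeta_2^d+2\zeta_1^d\zeta_2^d$ satisfies (R2), and any stencil with full support satisfies (R3). So almost every symmetric stencil satisfies both.

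Under (R2), the curve $\Gamma=\{p=0\}$ is smooth. It is also irreducible: by Bézout's theorem, two nontrivial complementary factors of a $(d,d)$ form would meet, giving a singular point. So $p$ is prime. Since $k\le d$, it divides no nonzero filter.

### C.2 Rigidity

A *solution* on a rectangle, or on $\mathbb Z^2$, is a family of complex filters satisfying (7) wherever the stencil fits.

**Lemma 9.** *A solution that vanishes on an $n_1\times n_1$ square is zero.*

*Proof.* We enlarge the rectangle of zeros one row or column at a time. Take an adjacent row of length $N\ge n_1$, with filters $w_0,\dots,w_{N-1}$. Let $\rho_0,\dots,\rho_d$ be the corresponding edge of the stencil. The inhibitory neurons that meet this row only along that edge give
$$p\ \Big|\ \sum_{b=0}^d\rho_b\,\zeta_1^b\,w_{a+b}(\zeta),\qquad 0\le a\le N-1-d .$$
The sum has degree less than $d$ in $\zeta_2$, so it is zero.

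Fix $j$ and $s_2$, and put $f(i)=w_i(j-i,s_2)$, with filters extended by zero outside $S$. Comparing coefficients gives $\sum_b\rho_bf(a+b)=0$. Suppose $f\ne0$. Since $\rho_d\ne0$, its first nonzero index is at most $d-1$. Since $\rho_0\ne0$, its last is at least $N-d$. These differ by at least $N-2d+1\ge k$. But $f$ is supported on $k$ consecutive indices, a contradiction. Columns are handled in the same way. ∎

**Lemma 10.** *Every solution on $\mathbb Z^2$ is constant in $i$.*

*Proof.* By Lemma 9, the solutions form a finite-dimensional space. The two shifts $T_1,T_2$ act on it as commuting invertible operators.

A joint eigenvector has the form $w_i=\eta^iv$ with $v\ne0$. Then $F_a=\eta^ap(\eta\zeta)v(\zeta)$, so $p$ divides $p(\eta\zeta)$, and the two are proportional. Hence $\eta^b$ is constant on the support of $p$, and (R3) gives $\eta=(1,1)$.

The operators $T_j-I$ are therefore nilpotent. If there were a non-constant solution, repeated differencing would produce one of the form $w_i=v_0+i_1v_1+i_2v_2$ with $(v_1,v_2)\ne0$. For this solution
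$$F_a=p\,w_a+v_1\,\theta_1p+v_2\,\theta_2p ,$$
so $v_1\theta_1p=-v_2\theta_2p$ on $\Gamma$.

The forms $\theta_1p$ and $\theta_2p$ each have zeros on $\Gamma$, but no common one. In particular, neither vanishes identically there. So $v_1$ vanishes at all $2d^2$ zeros of $\theta_2p$ on $\Gamma$, with multiplicity. A nonzero filter has only $2d(k-1)<2d^2$ zeros on $\Gamma$. Thus $v_1=0$, and likewise $v_2=0$, a contradiction. ∎

**Lemma 11.** *Every solution on a square of side at least $n_0$ is constant in $i$.*

*Proof.* Let $D_N$ be the dimension of the solution space on a square of side $N$. By Lemma 9, restriction is injective and $D_N$ is non-increasing for $N\ge n_1$. Since $D_{n_1}\le k^2n_1^2$, we have $D_{N+1}=D_N$ for some $N\in[n_1,n_0]$.

For this $N$, a solution on an $N$-square extends to each of the four $(N+1)$-squares containing it. The extensions agree on overlaps by Lemma 9. They define a solution on the concentric $(N+2)$-square, because each placement of the stencil lies in one of the four. So $D_{N+2}=D_{N+1}$.

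By induction, the dimension is constant from $N$ on, and all further restriction maps are bijections. Every solution on a square of side at least $N$ thus extends to $\mathbb Z^2$, and Lemma 10 applies. ∎

Lemmas 8 and 11 give exactness for noise input. For waves,
$$\mathbb E\,(BWx)_a^2=\int|F_a(e^{\mathrm i\omega})|^2\,d\mu(\omega).$$
As $F_a$ has degree at most $d+k-1$, Bézout's theorem shows that this vanishes exactly when $p$ divides $F_a$. So the wave scheme is exact too.

### C.3 The rate in Theorem 3

Below, $C$ denotes constants independent of $n$ and $\alpha$, and $\nabla$ denotes nearest-neighbor differences. We first prove the lower bound for waves, which are defined and stationary on all of $\mathbb Z^2$.

**Differences between neighbors.** On an $n_0\times n_0$ layer, the quadratic form $\mathbb E\|BWx\|^2$ vanishes only on convolutions. It therefore dominates a positive multiple of $\|\nabla w\|^2$. Sum this over all $n_0$-squares in $\Lambda$. Since $L_\alpha\succeq B^\top B/(\alpha^{-1}+\|B\|^2)$ and $\|B\|\le\sum_b|p_b|$, we get
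$$\|\nabla w\|^2\le C\,\mathbb E\|BWx\|^2\le C(1+\alpha^{-1})\,\mathcal E(W). \tag{8}$$

**A local formula for the differences.** Fix $s\in S$ and $j\in\{1,2\}$. On the $n_0$-square, the functional $w_{e_j}(s)-w_0(s)$ vanishes on the kernel of the same form. So it equals $\mathbb E\langle BWx,BW'x\rangle$ for some fixed layer $W'$.

Let $Q=\{0,\dots,n-n_0\}^2$. By stationarity there are finitely many fixed coefficients $H^j_a(m)$, with $a\in\{0,\dots,n_0-\ell\}^2$, such that
$$w_{i+e_j}(s)-w_i(s)=\mathbb E\sum_{a,m}(Bz)_{i+a}\,H^j_a(m)\,x_{i+a+m}\qquad(i\in Q). \tag{9}$$

**A test field.** Let $\bar w_Q$ be the mean filter on $Q$, and put $y(i)=w_i(s)-\bar w_Q(s)$ for $i\in Q$. We use the following result [13]. Every mean-zero $f\in L^2$ on a square is the divergence of a field $U\in H^1_0$ with $\|DU\|_2\le C\|f\|_2$. By scaling, $C$ does not depend on the size of the square.

Apply it to the function equal to $-y(i)$ on the unit cell at $i\in Q$, and extend $U$ by zero. Let $g_j(i)$ be the flux of $U$ from cell $i$ to cell $i+e_j$. This flux vanishes unless both cells lie in $Q$. The divergence theorem gives $\sum_j\big(g_j(i-e_j)-g_j(i)\big)=y(i)$ on $Q$, so summation by parts gives
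$$\|y\|^2=\sum_{i,j}g_j(i)\big(w_{i+e_j}(s)-w_i(s)\big). \tag{10}$$
The trace and Poincaré inequalities on blocks of neighboring cells give $\|\nabla g\|\le C\|DU\|_2\le C\|y\|$, with differences taken over all of $\mathbb Z^2$. As $g$ is supported in $Q$, also $\|g\|\le Cn\|y\|$.

Define
$$f_a(m)=\sum_{i,j}g_j(i)H^j_{a-i}(m),\qquad \varphi_a=\sum_mf_a(m)\,x_{a+m}.$$
The field $\varphi$ is supported on the inhibitory neurons. Equations (9) and (10) say that $\|y\|^2=\mathbb E\langle Bz,\varphi\rangle$. Since $f$ is a fixed finite convolution of $g$, we have $\|\nabla f\|\le C\|y\|$ and $\mathbb E\|\varphi\|^2\le Cn^2\|y\|^2$.

The vector $B^\top\varphi$ is much smaller than $\varphi$. Every wave satisfies $\sum_bp_bx_{i-b}=0$ for all $i$, so
$$(B^\top\varphi)_i=\sum_{b,m}p_b\big(f_{i-b}(m)-f_i(m)\big)\,x_{i-b+m}.$$
It follows that $\mathbb E\|B^\top\varphi\|^2\le C\|\nabla f\|^2\le C\|y\|^2$. By (4) and Cauchy–Schwarz,
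$$\|y\|^4\le\mathcal E(W)\;\mathbb E\big[\|B^\top\varphi\|^2+\alpha^{-1}\|\varphi\|^2\big]\le C\,(1+n^2/\alpha)\,\mathcal E(W)\,\|y\|^2 .$$
Summing the resulting bound over $s$,
$$\sum_{i\in Q}\|w_i-\bar w_Q\|^2\le C(1+n^2/\alpha)\,\mathcal E(W).$$

**The boundary.** Join each point of $\Lambda$ to its nearest point of $Q$ by a path of length at most $2n_0$. Each edge and each endpoint is used a bounded number of times. With (8), this gives
$$\|W-\overline W\|^2\le\sum_{i\in\Lambda}\|w_i-\bar w_Q\|^2\le C\sum_{i\in Q}\|w_i-\bar w_Q\|^2+C\|\nabla w\|^2\le C(1+n^2/\alpha)\,\mathcal E(W).$$
This is the lower bound on $\lambda$ for waves.

**Noise input.** By (R1), $\hat p$ has a zero, and by (R2) its gradient there is nonzero. After possibly swapping coordinates, its zero set contains a graph over an interval $J$ of values of $\omega_1$, with $|J|<2\pi$. Let $\mu$ be the distribution on this graph with $\omega_1$ uniform, and let $\Sigma$ be the covariance of the resulting waves on $\Lambda'$.

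For $f\in\mathbb R^{\Lambda'}$, Cauchy–Schwarz in $j_2$ followed by Parseval in $j_1$ gives
$$f^\top\Sigma f=\int\Big|\sum_jf_je^{\mathrm i\omega\cdot j}\Big|^2d\mu\le\frac{2\pi n'}{|J|}\,\|f\|^2 .$$
The range of $\Sigma$ lies in $\ker B'$, and $\kappa^2\ge n'/(2d)$. Hence $\Sigma\preceq C\kappa^2\Pi$. Since $\mathcal E$ is monotone in the input covariance, the lower bound transfers to noise.

**Upper bound.** Take $w_i=\cos(\pi(i_1+\frac12)/n)\,\delta_0$, so that $\overline W=0$ and $\|W\|^2=n^2/2$. Both inputs have $\mathbb E\|x\|^2=n'^2\le4n^2$. From $L_\alpha\preceq I$ we get $\mathcal E\le4n^2$. Since $B'x=0$,
$$(Bz)_a=\sum_bp_b\big(w_{a+b}(0)-w_a(0)\big)x_{a+b},$$
where the weight differences are $O(1/n)$. From $L_\alpha\preceq\alpha B^\top B$ we get $\mathcal E\le C\alpha$. Thus $\lambda\le C\min(1,\alpha/n^2)$, which completes the proof. ∎

## D Extensions

**Single-pattern updates.** For one wave $x$, the form $z^\top L_\alpha z$ defines a symmetric operator $A_x$ on layers. It annihilates convolutions and satisfies $0\preceq A_x\preceq2k^2I$. The update $W\mapsto W-A_xW/(2k^2)$ therefore preserves $\overline W$. With $D=W-\overline W$, it reduces $\|D\|^2$ by at least $\langle D,A_xD\rangle/(2k^2)$, whose expectation is at least $\lambda\|D\|^2/(2k^2)$.

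**Proof of Corollary 4.** Consider one layer. Its own noise has mean zero and is independent of its input, so it drops out of the averaged update. Each input channel lies in $\ker B'$ whatever the earlier weights are. So multichannel convolutions are always fixed, and $\overline W$ is conserved.

The independent noise in the preceding layer makes the joint covariance of the input channels at least $\kappa^2I\otimes\Pi$ at all times. Applying Theorem 3 to each pair of input and output channels gives
$$\tfrac{d}{dt}\|W-\overline W\|^2=-2\mathcal E(W)\le-2c\,\|W-\overline W\|^2 .$$
Finally, take the smallest $c$ over the filter sizes below $\ell$. ∎

**Proof of Corollary 5.** The rule is (1) for the layer $V$, with objective $\mathbb E\|\Pi W^\top B^\top\xi\|^2=\|BW\Pi\|_F^2$. This equals $\kappa^{-2}\,\mathbb E\|BWx\|^2$ for the noise input (5), so it vanishes on the same layers $W$. The rate follows from Theorem 3 with $\alpha=1$, because $L_1$ and $B^\top B$ agree up to constant factors as quadratic forms, and $\kappa^2=\Theta(n)$. ∎

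**Proof of Proposition 6.** Write (1) as $\dot W=-AW$. Since $L_\alpha\preceq I$, the added covariance changes $A$ by a positive semidefinite operator $\Delta$ of norm at most $\sigma^2$. Both flows are contractions, so Duhamel's formula gives $\|e^{-t(A+\Delta)}-e^{-tA}\|\le\sigma^2t$. This proves the first claim.

With finite inhibition, the input covariance is $\kappa^2(I+\beta B'^\top B')^{-2}$. It exceeds $\kappa^2\Pi$ by a positive semidefinite matrix of norm at most $\kappa^2/(\beta\varsigma^2)^2$, where $\varsigma$ is the smallest nonzero singular value of $B'$. It remains to show that $\varsigma\ge c/n$, a lattice version of an inequality of Hörmander [14].

Let $f$ be the Fourier transform of a vector $\varphi$ on the inhibitory neurons of the input layer. In normalized $L^2$ of the torus, $\|B'^\top\varphi\|=\|\hat pf\|$ and $\|\partial_jf\|\le n'\|f\|$. Integrating by parts, and noting that $\hat p\,\partial_j\hat p$ is periodic,
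$$\int(\partial_j\hat p)^2|f|^2=-\int\hat p\;\partial_j\big(\partial_j\hat p\,|f|^2\big)\le Cn\,\|\hat pf\|\,\|f\| .$$
By (R2), $\hat p^2+(\partial_1\hat p)^2+(\partial_2\hat p)^2$ is bounded away from zero. So $\|f\|^2\le Cn\|\hat pf\|\,\|f\|$, as required. ∎

## E Proof of Theorem 7

Convolutions are fixed by the definition of $L$. Put $K=k^2$, and let $X_i=(x^\nu_{i+s})_{\nu,s}$ be the $(K+1)\times K$ matrix of patches at neuron $i$. If $W$ is fixed, each $Wx^\nu$ is a linear combination of shifted patterns. So there are $(K+1)\times(K+1)$ matrices $M_s$ with
$$X_iw_i=M(X_i)\quad\text{for all }i,\qquad M(X):=\sum_{s\in S}M_sXe_s .$$
In particular, the linear functional $\phi_X(M)=\det[\,X\mid M(X)\,]$ vanishes for every $X=X_i$.

These functionals act on a space of dimension $K(K+1)^2$. Some tuple of that many matrices $X$ gives functionals with the same span as the whole family $\{\phi_X\}$. The same is then true of almost every tuple, since it amounts to a minor being nonzero. The layer has at least $(n/k)^2\ge K(K+1)^2$ disjoint patches. So for almost all patterns, every fixed point has $\phi_X(M)=0$ for all $X$.

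Take $y\ne0$. If the columns of $X$ form a basis of $y^\perp$, then $y^\top M(X)=0$. By continuity this holds for every $X$ with $y^\top X=0$. Letting only column $s$ be nonzero shows that $y^\top M_sv=0$ whenever $y^\top v=0$. Hence every vector is an eigenvector of $M_s$, and $M_s=w(s)I$ for some scalar $w(s)$.

We conclude that $X_iw_i=X_iw$ for all $i$. For almost all patterns every $X_i$ has rank $K$, so $w_i=w$ for all $i$. ∎
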